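# A Simple Polynomial Time Approximation Scheme for Dense Instances of Boolean Minimum Constraint Satisfaction with Fragile Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that, for fixed $k\ge2$, boolean MIN $k$CSP has a deterministic polynomial time approximation scheme when each of the $n$ variables occurs in $\Omega(n^{k-1})$ distinct fragile constraints. This covers dense MIN $k$SAT and dense MIN E$k$-LIN2. The proof needs no sampling, no linear programming and no separate additive approximation scheme. Bazgan and Karpinski stated the theorem without assuming fragility. In that form it is false unless P = NP. For constraint families that allow negated variables, we show that fragility of the $k$-ary members is exactly the condition needed, assuming P ≠ NP.

## 1 Introduction

This paper concerns the problem MIN $k$CSP: given boolean constraints on $n$ variables, each involving at most $k$ of them, satisfy as few as possible. An instance is *dense* if every variable occurs in $\Omega(n^{k-1})$ constraints.

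Approximation schemes for dense maximization problems go back to [AKK95] and [FdV96]. An additive error $\varepsilon n^k$ is enough there. It is not enough for minimization, where the optimum can be much smaller than $n^k$. Bazgan and Karpinski [BK00] announced a polynomial time approximation scheme (PTAS) for the dense instances of every problem in MIN $k$CSP.

**That statement is false unless P = NP, so we do not prove it as stated.** Take a 3SAT formula on $n$ variables and negate each clause to get a conjunction. Introduce $n$ new variables, and add every conjunction of three literals in which some new variable is negated. The instance is dense. Setting the new variables to true falsifies all the added conjunctions, so the optimum is 0 exactly when the formula is satisfiable. A PTAS would therefore decide 3SAT.

The failure of the general statement is known. Bazgan, Fernandez de la Vega and Karpinski [BFK03] record that many dense minimization problems have no PTAS, and give schemes for dense MIN $k$SAT and MIN E$k$-LIN2. Karpinski and Schudy [KS09] extended these to all dense *fragile* problems. In our terms, a constraint is fragile if, whenever it is unsatisfied, flipping any one of its variables satisfies it. Recent work on complete instances [ALS25], [CFLL26] goes beyond fragility and refers to [KS09] for the fragile case.

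We give a new proof of the fragile case over the boolean domain (Theorem 4). We also show that, when negated variables are allowed and P ≠ NP, it covers every constraint family for which the statement of [BK00] is true (Theorem 8).

The simplest earlier proof we know is that of [KS09]. It calls an additive approximation scheme [MS08] and stops if the optimum is large. Otherwise it guesses the values of a random sample, makes two greedy passes, and fixes the variables whose value is clear. It then calls the additive scheme again on a reweighted instance on the remaining variables. The difficulty is that estimates of marginal costs do not determine an optimal assignment at variables that are nearly tied.

We remove this difficulty by aiming at a different point: the minimizer of the multilinear extension of the objective plus a small quadratic term. Each coordinate of this point is a Lipschitz function of the corresponding partial derivative. One approximate guess of the gradient therefore sets all coordinates, tied or not, and the same calculation handles large and small optima.

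The ingredients have earlier sources.

- Guessing approximate values of linear forms is the method of [AKK95]. See [B18] and [BCCF26] for related covers.
- Our list of guesses comes from the perceptron argument [N62], which is also the energy argument behind weak regularity [FK99].
- Charging nearly tied variables to the objective is the idea of [BK00, Lemma 7] and [KS09, Lemma 12].
- Fixed point equations for functions with few approximate gradients are familiar from mean-field theory, where the regularizer is entropy [CD16], [EG18], [A19].

Our contribution is to combine these, through the quadratic term, into a direct proof of a relative error bound.

Section 2 fixes the definitions. Section 3 shows that fragility cannot be dropped. Section 4, whose main proof is independent of Section 3, contains the approximation scheme. Section 5 concludes.

## 2 Preliminaries

Throughout, $k\ge2$ is fixed. We write $1$ for true and $-1$ for false, so the negation of $x_i$ is $-x_i$.

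**Approximability.** A minimization problem has a PTAS if, for each fixed $\varepsilon>0$, a solution of value at most $(1+\varepsilon)\,opt$ can be found in polynomial time.

**L-reductions.** We write $\Pi\le_L\Pi'$ if there are polynomial time maps taking instances of $\Pi$ to instances of $\Pi'$, and solutions back, such that the first increases the optimum by at most a constant factor and the second increases the absolute error by at most a constant factor. A PTAS for $\Pi'$ then gives one for $\Pi$ [PY91]. We use one published theorem, and only for the negative results: MAX CUT has no PTAS unless P = NP [PY91], [ALMSS98].

**Constraints.** A constraint is a non-constant function of boolean variables with values in $\{0,1\}$. It is *satisfied* when its value is 1. Its *scope* is the set of variables on which it depends.

MIN $k$CSP
**Input:** A set of distinct constraints on $x_1,\dots,x_n$, with scopes of size at most $k$.
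**Output:** An assignment satisfying the fewest constraints.

At most $M=2^{2^k}$ constraints share a scope.

Let $\Gamma$ be a set of non-constant boolean functions of arity at most $k$, each depending on all its arguments. In MIN CSP($\Gamma$), each constraint is a member of $\Gamma$ applied to literals of distinct variables. Clauses of size at most $k$ give MIN $k$SAT, the conjunction of size $k$ gives MIN E$k$DNF, and the parity of $k$ arguments gives MIN E$k$-LIN2.

**Density.** An instance is *$\delta$-dense* if each variable is in the scope of at least $\delta n^{k-1}$ constraints. In [BK00] one counts instead the occurrences of the variable in DNF or CNF formulas for the constraints. A formula on the scope without repeated clauses contains each scope variable between 1 and $3^k$ times, so the two notions agree up to the value of $\delta$.

**Fragility.** A constraint is *fragile* if it never has value 0 on two assignments to its scope that differ in exactly one variable. This is the notion of [KS09], with "satisfied" and "unsatisfied" exchanged. Clauses and parities are fragile. Conjunctions of two or more literals are not.

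## 3 L-reductions for non-fragile constraints

In this section $f$ has $k$ arguments and depends on all of them. We claim no novelty for the two reductions. The first is in the spirit of the classification in [KSTW01], and the second is the standard padding by dummy variables.

**Lemma 1** MAX CUT $\le_L$ MIN CSP($\{f\}$).

**Proof:** Expand $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(u)=\prod_{i\in S}u_i$. An affine function depending on two or more boolean variables takes at least three values. Hence $\hat f(S)\ne0$ for some $S$ with $|S|\ge2$, and we may assume $1\in S$.

For $r\in\{-1,1\}^k$ let $f_r(u)=f(r_1u_1,\dots,r_ku_k)$. Its coefficient at $T$ is $\chi_T(r)\hat f(T)$. Let $\mathcal B$ be the set of distinct functions $f_r$ whose coefficient at $S$ is negative. Each of them arises from equally many $r$, namely a coset of $\{r:f_r=f\}$. So averaging over $\mathcal B$ amounts to averaging over all $r$ with $\chi_S(r)\hat f(S)<0$. This cancels all coefficients except those at $\emptyset$ and $S$, and leaves $\hat f(\emptyset)-|\hat f(S)|\chi_S(u)$. Thus there are constants $A\ge0$ and $B>0$ such that $u$ satisfies exactly $A$ members of $\mathcal B$ if $\chi_S(u)=1$, and exactly $A+B$ otherwise.

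Given a graph with $m$ edges and maximum cut $c$, take a variable $x_i$ for each vertex. For each edge $ij$ take fresh variables $w_2,\dots,w_k$, and apply every member of $\mathcal B$ to $(x_i,w_2,\dots,w_k)$ and to $(-x_j,w_2,\dots,w_k)$. Since $|S|\ge2$, the best choice of the fresh variables satisfies $2A$ of these constraints if $x_i\ne x_j$, and $2A+B$ otherwise. As $c\ge m/2$,

$$opt=(2A+B)m-Bc\le2(2A+B)c .$$

An assignment of value $opt+t$ defines a cut of size at least $c-t/B$. $\square$

**Lemma 2** *If $f$ is not fragile and $\delta=(2k)^{1-k}$, then* MIN CSP($\{f\}$) $\le_L$ *$\delta$-dense* MIN CSP($\{f\}$).

**Proof:** After permuting the arguments, there are $b_2,\dots,b_k$ with $f(1,b_2,\dots,b_k)=f(-1,b_2,\dots,b_k)=0$. Given an instance on $n\ge k$ variables, introduce new variables $w_1,\dots,w_n$. Add, once each, all constraints

$$f(\ell,\,b_2w_{j_2},\dots,b_kw_{j_k}),$$

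where $\ell$ is any literal, old or new, and the $k$ variables are distinct. Every variable is now in at least $\binom{n-1}{k-1}\ge(n/k)^{k-1}=\delta(2n)^{k-1}$ constraints.

Setting every $w_j=1$ leaves all added constraints unsatisfied, so the optimum is unchanged. Restricting an assignment to the old instance does not increase its value. $\square$

Together the lemmas give the following.

**Theorem 3** *If $f$ depends on all its $k\ge2$ arguments and is not fragile, then $(2k)^{1-k}$-dense* MIN CSP($\{f\}$) *has no PTAS unless* P = NP.

The conjunction of $k$ literals is not fragile. It has a DNF with one term of size $k$, and a CNF with $2^k-1$ clauses of size $k$. So for every $k\ge2$, each of Theorems 13, 17 and 21 of [BK00] would imply P = NP.

## 4 PTAS for Dense MIN $k$CSP with fragile constraints

### 4.1 The general scheme

**Theorem 4** *Fix $k\ge2$, and let $0<\delta,\varepsilon\le1$. Consider the instances of* MIN $k$CSP *in which each variable is in the scope of at least $\delta n^{k-1}$ fragile constraints, the other constraints being arbitrary. On these instances a deterministic algorithm finds an assignment of value at most $(1+\varepsilon)\,opt$ in time $n^{O(1/(\varepsilon\delta)^4)}$.*

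For $z\in[-1,1]^n$, set each $x_i$ to true independently with probability $(1+z_i)/2$. Let $F(z)$ be the expected number of satisfied constraints, and let $g_i=\partial F/\partial z_i$. The function $F$ is affine in each coordinate and equals the objective on $\{-1,1\}^n$. We can therefore *round* $z$ to an assignment of value at most $F(z)$, by moving the coordinates one at a time to the better endpoint.

A *term* is a conjunction, possibly empty, of literals of distinct variables. Let $p_T(z)$ be the probability that the term $T$ is true. Each constraint is the sum of the terms that describe the satisfying assignments of its scope. So $F=\sum_Tc_Tp_T$ with $0\le c_T\le M$, and

$$g_i(z)=\sum_S\tfrac12\,(c_{S\wedge x_i}-c_{S\wedge\bar x_i})\,p_S(z)=\langle a_i,p(z)\rangle. \tag{1}$$

Here $S$ runs over the $N\le(3n)^{k-1}$ terms with at most $k-1$ literals, and the coefficient is taken to be 0 if $S$ involves $x_i$. The vectors $a_i\in[-M,M]^N$ can be read off from the input, and $p(z)\in[0,1]^N$. In particular $|g_i|\le MN$ on the whole cube.

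Put

$$s=\left\lceil\frac{8k\,3^{k-1}M}{\varepsilon\delta}\right\rceil,\qquad\lambda=\frac{MN}{s}\le\frac{\varepsilon\delta\,n^{k-1}}{8k},\qquad\eta=\frac1{Ms^2},$$

and let $\operatorname{clip}(t)$ be the point of $[-1,1]$ nearest to $t$.

**Algorithm**

1. List the set $Q$ of all vectors $\eta(\pm a_{i_1}\pm\dots\pm a_{i_t})$ with $0\le t\le s^4$, allowing repeated indices.
2. For each $q\in Q$, define $y\in[-1,1]^n$ by $y_i=\operatorname{clip}(-\langle a_i,q\rangle/\lambda)$, and round $y$.
3. Output the best assignment found.

Since $|Q|\le(2n+1)^{s^4}$ and each $q$ takes polynomial time, the running time is as claimed.

For the analysis, let $z$ minimize $F(z)+\frac\lambda2\|z\|^2$ over $[-1,1]^n$, where the norm is Euclidean. The algorithm does not need to find $z$. Let

$$U=\{i:|g_i(z)|<2\lambda\}$$

be the set of nearly tied variables.

**Lemma 5** *Some $q\in Q$ satisfies $|g_i(z)-\langle a_i,q\rangle|\le\lambda/s$ for all $i$.*

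**Proof:** Write $p=p(z)$ and start with $q=0$. While some $a\in\{\pm a_1,\dots,\pm a_n\}$ has $\langle a,p-q\rangle>\lambda/s=\eta M^2N$, replace $q$ by $q+\eta a$. Each step lowers $\|p-q\|^2$ by

$$2\eta\langle a,p-q\rangle-\eta^2\|a\|^2>\eta^2M^2N=N/s^4 .$$

Initially $\|p-q\|^2\le N$, so the process stops within $s^4$ steps. The final $q$ lies in $Q$, and by (1) it has the required property. $\square$

Fix this $q$, and let $y$ be the point computed from it in step 2.

**Lemma 6** $F(z)\le opt+\frac12\lambda|U|$ *and* $F(y)\le F(z)+\lambda|U|$.

**Proof:** With the other coordinates fixed, $z_i$ minimizes $g_i(z)\,t+\frac\lambda2t^2$ over $t\in[-1,1]$. Hence

$$z_i=\operatorname{clip}(-g_i(z)/\lambda).$$

By Lemma 5, the numbers clipped to obtain $y_i$ and $z_i$ differ by at most $1/s\le1$. So $|y_i-z_i|\le1/s$ for every $i$. If $i\notin U$, the number clipped to obtain $z_i$ has absolute value at least 2, so $y_i=z_i\in\{-1,1\}$.

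An optimal assignment has squared norm $n$. Comparing $z$ with it gives

$$F(z)\le opt+\tfrac\lambda2\,(n-\|z\|^2)\le opt+\tfrac12\lambda|U|.$$

All partial derivatives of $F$ are at most $MN$ in absolute value, so

$$F(y)\le F(z)+MN\sum_i|y_i-z_i|\le F(z)+MN|U|/s=F(z)+\lambda|U|.\qquad\square$$

**Lemma 7** $\lambda|U|\le\frac\varepsilon2F(z)$.

**Proof:** Let $F_i$ be the contribution to $F$ of the constraints whose scope contains $x_i$. It is affine in $z_i$, with slope $g_i(z)$. If $z_i$ is replaced by 0, then $x_i$ is a fair coin, and each fragile constraint on $x_i$ is satisfied with probability at least $1/2$. For $i\in U$ it follows that

$$F_i(z)\ge\tfrac12\delta n^{k-1}-|g_i(z)|\ge\frac{4k\lambda}\varepsilon-2\lambda\ge\frac{2k\lambda}\varepsilon .$$

Each constraint contributes to at most $k$ of the $F_i$. Summing over $U$ gives $2k\lambda|U|/\varepsilon\le kF(z)$. $\square$

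**Proof of Theorem 4:** Lemmas 6 and 7 give $(1-\varepsilon/4)F(z)\le opt$ and $F(y)\le(1+\varepsilon/2)F(z)$. The output therefore has value at most

$$F(y)\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\,opt\le(1+\varepsilon)\,opt,$$

where the last step uses $\varepsilon\le1$. $\square$

### 4.2 MIN CSP($\Gamma$), MIN $k$SAT and MIN E$k$-LIN2

**Theorem 8** *Let $k\ge2$ and let $\Gamma$ be as in Section 2, with negated variables allowed. If every $k$-ary member of $\Gamma$ is fragile, then $\delta$-dense* MIN CSP($\Gamma$) *has a PTAS for every fixed $\delta>0$. Otherwise it has no PTAS for $\delta=(2k)^{1-k}$, unless* P = NP.

**Proof:** The second assertion follows from Theorem 3. For the first, we may assume $\delta\le1$. A variable lies in at most $n^{k-2}$ scopes of size less than $k$, and hence in at most $Mn^{k-2}$ constraints of arity less than $k$. If $n\ge2M/\delta$, Theorem 4 applies with $\delta/2$ in place of $\delta$. Smaller instances are solved by exhaustive search. $\square$

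Clauses and parities are fragile, so we obtain the following. It includes Theorems 5 and 9 of [BK00] and the schemes of [BFK03].

**Corollary 9** *For fixed $k\ge2$ and $\delta>0$, the $\delta$-dense instances of* MIN $k$SAT *and of* MIN E$k$-LIN2 *have deterministic polynomial time approximation schemes.*

## 5 Conclusions

Density and fragility enter the proof of Theorem 4 only in Lemma 7. For an arbitrary instance of MIN $k$CSP, Lemma 6 and the bound $|U|\le n$ show that the same algorithm has additive error at most $\frac32\lambda n=O(n^k/s)$. The additive guarantee of [AKK95] for these problems, which the earlier proofs take as a starting point, is thus a by-product.

The gain is in simplicity, not speed. The randomized scheme of [KS09] runs in time $O(n^k)+2^{O(1/\varepsilon^2)}$ for fixed $k$ and $\delta$, and it also treats larger finite domains. We do not know whether the quadratic term leads to an equally short proof of that running time.
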